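# The Cost of Kronecker-Structured Variational Covariances for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for Gaussian processes with product kernels is often made affordable by restricting the covariance of the inducing variables to a sum of $R$ Kronecker products with positive semidefinite factors. Hensman, Durrande and Solin observed that extra features can lower the evidence bound when $R=1$, and proposed $R=2$. We show that the relevant threshold for $R$ is the input dimension $D$.

Take $N$ data, $n$ features per dimension, a bounded product kernel and a log-concave likelihood of bounded curvature. If $R<D$, the optimal approximation removes at most a fraction $\mathcal O(N/n^{D-R})$ of the prior variance at any input. For fixed data, and under a mild non-degeneracy condition, this rate in $n$ is exact and $D$ terms avoid the collapse.

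We then let $N$ grow, with Gaussian noise, a product Matérn kernel of order $\nu\ge\frac12$, and random inputs whose density on a cube is bounded above and below. For every fixed $R$, every $D\geq 2$ and every choice of product features, the divergence from the posterior grows at least as a power of $N$. The exponent is determined by coverings of a simplex with smaller copies of itself. We prove it optimal when $D=2$, when $R=1$, and when $R=2$ and $D\le4$. In contrast, placing one Kronecker product in the precision loses nothing asymptotically, provided that $\nu>\frac12$, the input density factorizes and the features are chosen independently of the data.

**Keywords:** Gaussian processes, variational inference, Kronecker products, Fourier features

## 1 Introduction

Product kernels are a standard way of extending one-dimensional Gaussian process (GP) approximations to several inputs. With $n$ features in each of $D$ dimensions there are $n^D$ inducing variables, and their prior covariance is a Kronecker product. Their variational covariance has no such structure, and it is usually too large to optimize freely.

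Nickson et al. (2015) therefore constrained it to be a Kronecker product too, and Izmailov et al. (2018) used the same constraint with billions of inducing points. When Hensman et al. (2018) tried it with Variational Fourier Features (VFF), they found that adding frequencies *lowered* the evidence lower bound (ELBO). They proposed a sum of two Kronecker products, which removed the decline in a two-dimensional classification problem, and they left the merits of this choice open.

In this work we ask what the second term does, and how many terms are needed in general. The answer depends on the features that the data say little about. In those directions the covariance should stay close to that of the prior. A Kronecker factor cannot change one direction without changing many others, so the uninformed features resist any reduction in variance, and the resistance grows with their number.

Our contributions are as follows.

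- We determine, up to constants, the smallest Kullback–Leibler (KL) penalty at which $R$ terms can lower the variance at one input (Theorem 2). For $R<D$ it is of order $n^{D-R}$ times the unconstrained penalty. For log-concave likelihoods of bounded curvature, the fitted covariance then returns to the prior as $n$ grows (Theorem 3). Two terms thus prevent this collapse in two dimensions and in no higher dimension.
- For product Matérn regression with random inputs, we prove polynomial lower bounds on the divergence from the posterior for every fixed $R$ (Theorem 7). We match them by constructions in the cases listed in Proposition 5 (Theorem 8). These include one and two terms in up to four dimensions.
- For the same regression model, with $\nu>\frac12$, a product input density and data-independent features, we show that a structured precision is asymptotically as good as a free covariance (Theorem 10).

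Section 2 sets up notation and reviews earlier work. Section 3 treats a growing number of features, and Section 4 a growing number of data. Section 5 describes the structured precision. Section 6 evaluates the results in settings from the literature, and Section 7 discusses what remains open.

## 2 Background

We first write the approximation in whitened coordinates. We then define the constrained family and relate our question to existing analyses. Throughout, $D\ge2$, $n\ge2$, $[n]=\{1,\dots,n\}$, and the hyperparameters are fixed.

### 2.1 Product features

Let $f\sim\mathcal{GP}(0,k)$ with $k(x,x')=\prod_d k_d(x_d,x_d')$ and $k(x,x)>0$. Write $\mathcal H_d$ for the reproducing kernel Hilbert space (RKHS) of $k_d$, and $\mathcal H=\bigotimes_d\mathcal H_d$.

By *product features* we mean a choice of $n$-dimensional subspaces $\mathcal F_d\subset\mathcal H_d$. For VFF with $M$ frequencies, $n=2M+1$ and $\mathcal F_d$ consists of trigonometric polynomials on the window. For a grid of inducing points, $\mathcal F_d$ is spanned by kernel sections.

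Collect an orthonormal basis of $\mathcal F_d$ in a vector $\psi_d$, and put $\psi(x)=\bigotimes_d\psi_d(x_d)$. Then $\|\psi(x)\|^2\le k(x,x)$, and the corresponding inducing variables have prior $\mathcal N(0,I)$. Giving them the distribution $\mathcal N(m,S)$ defines a process $q$ with mean $\psi(x)^\top m$ and variance

$$v(x)=k(x,x)-\psi(x)^\top(I-S)\psi(x).\tag{1}$$

With $\ell_i(t)=\log p(y_i\mid f(x_i)=t)$ and $\varphi(t)=t-1-\log t$, the ELBO is

$$\mathcal L(m,S)=\sum_{i=1}^N\mathbb E_q\,\ell_i(f(x_i))-\tfrac12\|m\|^2-\Delta(S),\qquad\Delta(S)=\tfrac12\operatorname{tr}\varphi(S).\tag{2}$$

It satisfies $\log p(y)-\mathcal L=\mathrm{KL}[q\,\|\,p(\cdot\mid y)]$ (Titsias, 2009; Matthews et al., 2016).

The function $\varphi$ is convex and non-negative. By Jensen's inequality, every non-zero orthogonal projection $Q$ therefore satisfies

$$2\Delta(S)\ge\operatorname{rank}(Q)\;\varphi\!\left(\frac{\operatorname{tr}(SQ)}{\operatorname{rank}(Q)}\right).\tag{3}$$

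We shall also use that $\varphi(t)\le\kappa$ implies $e^{-1-\kappa}\le t\le e^{1+\kappa}$.

### 2.2 Sums of Kronecker products

For $R\geq1$, let $\mathcal K_R$ be the set of positive definite matrices

$$S=\sum_{r=1}^R\bigotimes_{d=1}^D S_{r,d},\qquad S_{r,d}\succeq0.$$

Whitening acts separately on each factor, so it preserves this form. The family of Nickson et al. is $\mathcal K_1$, and that of Hensman et al. is $\mathcal K_2$.

We write $\mathcal L_R$ for the maximum of (2) over $m$ and $S\in\mathcal K_R$. For the likelihoods below the maximum exists, because the sums of $R$ such products form a closed set (normalize each factor to unit trace). We write $\mathcal L_{\rm full}$ for the maximum with $S$ free, and $\mathcal L_0$ for the maximum with $S=I$.

For projections $P_d$, we shall use the telescoping identity

$$I-P_1\otimes\cdots\otimes P_s=\sum_{d=1}^sP_1\otimes\cdots\otimes P_{d-1}\otimes(I-P_d)\otimes I\otimes\cdots\otimes I.\tag{4}$$

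### 2.3 Earlier analyses

The convergence theory of Burt et al. (2019, 2020), and the recent bounds of Xun (2026), leave $S$ unconstrained. Enlarging the feature space can then only help. For $\mathcal K_1$, Nickson et al. noted that the optimal covariance lacks Kronecker structure, and they reported inflated variances in a small example. We know of no previous rates for this loss, and of no analysis of $R\ge2$.

Reversion to the prior is known for *diagonal* covariances. Coker et al. (2022) proved it for wide neural networks with odd activations, and Odgers et al. (2026) gave an example in linear regression. Our setting differs in that the factors are dense and the effect has a threshold in $R$.

Two of our tools have close relatives. The proof of Lemma 1 removes one term for each coordinate, as in the identifiability arguments of Chen and Moitra (2019) for mixtures of product distributions. Exact linear relations among product tensors are treated by Lovitz and Petrov (2021). The quantity in Section 4.2 is the covering functional of the simplex, studied in connection with Hadwiger's conjecture (Zong, 2010; Xue et al., 2021).

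## 3 The collapse of the variance

By (1), the variance at $x$ is governed by $z^\top Sz$, where $z=\psi(x)/\|\psi(x)\|$ is a unit product vector. We first find what it costs to make this number small, and then weigh that cost against the likelihood.

### 3.1 The price of lowering the variance at one point

Write $z=\bigotimes_dz_d$ with unit vectors $z_d$, and put $P_d=z_dz_d^\top$. For $s=\min(R,D)$ and $0<t\le1$, a natural candidate is

$$S_t=I-(1-t)\,P_1\otimes\cdots\otimes P_s\otimes I\otimes\cdots\otimes I.\tag{5}$$

It belongs to $\mathcal K_R$: replace $I-P_s$ by $I-(1-t)P_s$ in the last term of (4). It has $z^\top S_tz=t$ and $\Delta(S_t)=\frac12n^{D-s}\varphi(t)$.

When $R<D$, this candidate shrinks $n^{D-R}$ directions in order to shrink one. The next lemma is the reason why this cannot be avoided.

**Lemma 1.** *Let $D\ge1$ and $R\ge0$. For $A\subseteq[D]$ let*

$$T(A)=\sum_{r=1}^RT_r(A),\qquad T_r(A)=\prod_{d\in A}b_{r,d}\prod_{d\notin A}a_{r,d},\qquad a_{r,d},\,b_{r,d}\ge0.$$

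*(a) If $c\ge0$ and $|T(A)-c|\le\epsilon$ whenever $|A|\le R$, then $T([D])\ge c-(2D-1)^R\epsilon$.*

*(b) If $1\le R<D$ and $B^{-1}\le T(A)\le B$ whenever $|A|\le R$, then $T([D])\ge(RB)^{-1}(RB^2)^{-D}$.*

*Proof.* (a) We use induction on $D$. The claim is immediate if $R\ge D$. It is also immediate if $c\le\epsilon$, which includes the case $R=0$.

Otherwise $1\le R<D$ and $T(\emptyset)>0$, so some $a_{r,D}$ is positive. Let $\theta$ be the smallest ratio $b_{r,D}/a_{r,D}$ among such $r$. For $A\subseteq[D-1]$ define $T'$ by

$$T(A\cup\{D\})=\theta\,T(A)+T'(A).$$

The coefficients $b_{r,D}-\theta a_{r,D}$ are non-negative, and one of them is zero. Hence $T'$ has the form in the lemma, with $D-1$ coordinates and $R-1$ terms.

By induction, $T([D-1])\ge c-(2D-3)^R\epsilon$. If $\theta\ge1$, then $T([D])\ge T([D-1])$ and we are done. If $\theta<1$, then $|T'(A)-(1-\theta)c|\le2\epsilon$ for $|A|\le R-1$. A second use of the induction hypothesis gives

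$$T([D])\ge c-(2D-3)^R\epsilon-2(2D-3)^{R-1}\epsilon\ge c-(2D-1)^R\epsilon.$$

(b) Suppose that the bound fails, and start from $A_0=\emptyset$. Given $A_i$ with $i\le R$, choose $r_i$ with $T_{r_i}(A_i)\ge1/(RB)$. Since

$$T([D])\ge T_{r_i}(A_i)\prod_{d\notin A_i}\frac{b_{r_i,d}}{a_{r_i,d}},$$

some $d_i\notin A_i$ has ratio below $1/(RB^2)$. Put $A_{i+1}=A_i\cup\{d_i\}$.

Two of $r_0,\dots,r_R$ coincide, say $r_i=r_j=r$ with $i<j$. Then $d_i\in A_j$, and $T_r(A_j\setminus\{d_i\})>RB^2\,T_r(A_j)\ge B$. This contradicts the hypothesis. ∎

**Theorem 2.** *Let $z$ be a unit product vector and $0<t\le1$. Let $\Delta^*$ be the infimum of $\Delta(S)$ over $S\in\mathcal K_R$ with $z^\top Sz\le t$. If $R\ge D$, then $\Delta^*=\frac12\varphi(t)$. If $R<D$, then for some $c_D>0$ depending only on $D$,*

$$c_D\,n^{D-R}\varphi(t)\le\Delta^*\le\tfrac12n^{D-R}\varphi(t),$$

*and, explicitly,*

$$\Delta^*\ge\frac{(n-1)^{D-R}(1-t)^2}{8(2D-1)^{2R}}.\tag{6}$$

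*Proof.* The upper bounds come from (5). The lower bound for $R\ge D$ is (3) with $Q=zz^\top$.

Now let $R<D$. Let $Q_A$ be the Kronecker product with factors $P_d$ for $d\in A$ and $I-P_d$ for $d\notin A$. Its rank is $(n-1)^{D-|A|}$. The function $T(A)=\operatorname{tr}(SQ_A)/\operatorname{rank}(Q_A)$ has the form in Lemma 1, and $T([D])\le t$. By (3),

$$\varphi(T(A))\le\kappa:=\frac{2\Delta(S)}{(n-1)^{D-R}}\qquad\text{whenever }|A|\le R.$$

Lemma 1(a) gives such a set $A$ with $|T(A)-1|\ge(1-t)/(2D-1)^R$. Since $\varphi(1+u)\ge\min(u^2,1)/4$ for $u>-1$, we obtain (6).

Lemma 1(b) with $B=e^{1+\kappa}$ gives $\varphi(t)\le\log(1/t)\le C_D(1+\kappa)$. If $\varphi(t)\ge2C_D$, it follows that $\kappa\ge\varphi(t)/(2C_D)$. Otherwise $t$ is bounded away from zero, so $\varphi(t)\le C_D'(1-t)^2$ and (6) applies. ∎

### 3.2 Return to the prior

Assume that each $\ell_i$ is twice continuously differentiable, with $-\beta\le\ell_i''\le0$. This covers Gaussian noise ($\beta=\sigma^{-2}$), the logistic likelihood ($\beta=\frac14$) and the probit likelihood ($\beta=1$). Put

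$$\tau=\beta\sum_{i=1}^Nk(x_i,x_i),\qquad\varepsilon_n=\frac{4(2D-1)^{2R}\,\tau}{(n-1)^{D-R}}.$$

**Theorem 3.** *Under this assumption the following hold for any product kernel and product features.*

*(a) Let $R<D$. Suppose that $S\in\mathcal K_R$ and $\mathcal L(m,S)\ge\mathcal L(m,I)$, as holds at every maximizer. Then*

$$v(x)\ge(1-\varepsilon_n)\,k(x,x)\quad\text{for all }x,\qquad\mathcal L(m,S)-\mathcal L(m,I)+\Delta(S)\le\tfrac12\tau\varepsilon_n.$$

*(b) Fix the data and let $n\to\infty$. Suppose that $\ell_1''<0$ everywhere and $\liminf_n\|\psi(x_1)\|>0$. Then for every $R\ge1$,*

$$\mathcal L_R-\mathcal L_0\asymp n^{-\max(D-R,\,0)}.$$

*At any maximizer, $\max_i\{1-v(x_i)/k(x_i,x_i)\}$ has the same order.*

*Proof.* (a) At a fixed mean, the derivative of $\mathbb E\,\ell_i$ with respect to the variance is $\frac12\mathbb E\,\ell_i''\in[-\beta/2,0]$. Let $h$ be the largest value of $\max(0,1-z^\top Sz)$ over unit product vectors. By (1), $v(x)\ge(1-h)k(x,x)$. Hence

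$$0\le\mathcal L(m,S)-\mathcal L(m,I)\le\tfrac12\tau h-\Delta(S).\tag{7}$$

Combining $\Delta(S)\le\tau h/2$ with (6) at $t=1-h$ gives $h\le\varepsilon_n$. Both claims follow.

(b) The upper bounds follow from (a) when $R<D$, and from (7) with $h\le1$ otherwise.

For the lower bound, let $m_0$ maximize $\mathcal L(\cdot,I)$. Concavity of the $\ell_i$ gives $\mathcal L(m,I)\le C+C\|m\|-\frac12\|m\|^2$, while $\mathcal L(0,I)$ does not depend on $n$. So $\|m_0\|$ is bounded. By compactness, $-\mathbb E\,\ell_1''\ge b>0$ at the mean $\psi(x_1)^\top m_0$, uniformly in $n$ and over variances in $[0,k(x_1,x_1)]$.

Use (5) with $z$ proportional to $\psi(x_1)$. Since $S_t\preceq I$, no likelihood term decreases. With $w=b\|\psi(x_1)\|^2$ and $\kappa=n^{\max(D-R,0)}$,

$$\mathcal L_R-\mathcal L_0\ge\max_{0<t\le1}\tfrac12\{(1-t)w-\kappa\varphi(t)\}=\tfrac12\{w-\kappa\log(1+w/\kappa)\}\ge\frac{w^2}{4(\kappa+w)}.$$

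Finally, the argument for (7) shows that $\mathcal L_R-\mathcal L_0$ is at most $\tau/2$ times the largest relative reduction in variance at a training input. ∎

The condition on $\psi(x_1)$ holds for VFF with a fixed window containing $x_1$, because the feature spaces are nested and contain the constants.

For fixed data and $R<D$, part (a) gives $\Delta(S)\to0$, and so $\|S-I\|\to0$. The whole covariance function of $q$ then converges to $k$, and the ELBO approaches the value obtained by fitting the mean alone.

## 4 Extending the analysis to growing datasets

Theorem 3 suggests two remedies: use at least $D$ terms, or keep $n$ small. In this section we measure what each achieves as $N\to\infty$. After describing the model, we introduce the geometric quantity that governs the answer, and then prove lower and upper bounds.

### 4.1 Matérn regression

The following assumptions hold in Sections 4 and 5.

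- Each $k_d$ is a Matérn kernel of the same order $\nu\ge\frac12$. We put $\alpha=2\nu+1$.
- The inputs are independent, with a density $p$ on $[0,1]^D$ satisfying $0<p_-\le p\le p_+<\infty$.
- The likelihood is Gaussian with variance $\sigma^2$.

Constants may depend on these choices and on $D$ and $R$, but not on $N$ or $n$.

Let $W=\sigma^{-2}\sum_i\psi(x_i)\psi(x_i)^\top$. The optimal free covariance is $\Sigma=(I+W)^{-1}$. The optimal mean does not depend on $S$, and using $S$ in place of $\Sigma$ lowers the ELBO by

$$G(S)=\mathrm{KL}[\mathcal N(0,S)\,\|\,\mathcal N(0,\Sigma)]=\Delta(S)+\tfrac12\operatorname{tr}(SW)-\tfrac12\log\det(I+W).\tag{8}$$

Thus $\mathrm{KL}[q\,\|\,p(\cdot\mid y)]\ge G(S)$. The loss due to the constraint is

$$G_R=\min_{S\in\mathcal K_R}G(S)=\mathcal L_{\rm full}-\mathcal L_R,$$

which does not depend on $y$.

The Mercer eigenvalues of $k_d$ on $[0,1]$ satisfy $\lambda_{d,j}\asymp j^{-\alpha}$ (Widom, 1963). For a multi-index $j$ we write $\lambda_j=\prod_d\lambda_{d,j_d}$. Define

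$$\Gamma_d=\int_0^1\psi_d(t)\psi_d(t)^\top dt,\qquad\Gamma=\bigotimes_d\Gamma_d.$$

By the min–max principle, the $j$th largest eigenvalue of $\Gamma_d$ is at most $\lambda_{d,j}$. We say that the features *resolve $J$ modes*, for an integer $J\le n$, if this eigenvalue is at least $c_0j^{-\alpha}$ for all $j\le J$ and all $d$. Here $c_0>0$ is a small fixed constant.

Any features containing the first $J$ eigenfunctions in each dimension resolve $J$ modes. So do VFF with $M\ge CJ$ (Appendix A.2).

The randomness of the inputs is handled by the next lemma, which is proved in Appendix A.1.

**Lemma 4.** *Fix $s\in(1/\alpha,1)$. With probability tending to one, for all product features and all positive definite $S$,*

$$\Delta(S)+N\operatorname{tr}(S\Gamma)\le C\,\{G(S)+N^s\}.\tag{9}$$

*On the same event, the exact posterior variance has integral at most $CN^{s-1}$ over $[0,1]^D$.*

### 4.2 Covering the simplex

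A good approximation must keep both terms on the left of (9) small. To picture the conflict, index the eigenvectors of $\Gamma$ by $j\in[n]^D$ and put $u_d=\log_Lj_d$. Write $|u|=\sum_du_d$. A budget $\Delta(S)\lesssim L$ forces $S$ to resemble the identity where $|u|\ge1$, so the $R$ terms must share that region among them. Each term is a product, and so it also extends down to the lowest corner of its share. Those corners contribute to $\operatorname{tr}(S\Gamma)$.

Let $\triangle=\{u\in[0,\infty)^D:|u|=1\}$. Define $\eta_R$ as the largest $\eta$ for which there are corners $a_1,\dots,a_R\in[0,\infty)^D$ such that

$$|a_r|\ge\eta\ \text{ for all }r,\qquad\text{every }u\in\triangle\text{ satisfies }u\ge a_r\text{ for some }r.$$

Inequalities between vectors are coordinatewise. For $|a|\le1$ we have $\{u\in\triangle:u\ge a\}=a+(1-|a|)\triangle$. So $1-\eta_R$ is the smallest ratio at which $R$ scaled translates of the simplex cover it. Comparing volumes gives

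$$1-\eta_R\ge R^{-1/(D-1)}.\tag{10}$$

Our exponents are

$$\rho(\eta)=\frac1{1+2\nu\eta},\qquad\rho_R=\rho(\eta_R)>\frac1\alpha.$$

The upper bounds need more than a covering, because the terms must add up to one. A *partition with $R$ terms and margin $\eta$* is a family of functions $w_r(u)=\prod_dw_{r,d}(u_d)$ on $[0,\infty)^D$ with three properties:

- each $w_{r,d}$ is a non-negative, right-continuous step function with finitely many steps;
- $w_{r,d}$ vanishes on $[0,a_{r,d})$, where $a_r\geq0$ and $|a_r|\ge\eta$;
- $\sum_rw_r(u)=1$ whenever $|u|\ge1$.

We call $(D,R)$ *tight* if there is a partition with $R$ terms and margin $\eta_R$.

**Proposition 5.** *The following pairs are tight, with the stated values of $\eta_R$.*

| Case | $\eta_R$ |
|---|---|
| $R<D$ | $0$ |
| $R=D$ | $1/D$ |
| $R=D+1$ | $D/(D^2-D+1)$ |
| $R=D+2$, with $D\ge4$ even | $D/(D^2-2D+4)$ |
| $D=3$, $R=5$ | $7/15$ |
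| $D=2$, any $R$ | $1-1/R$ |

*For every $D$ and every integer $l\ge1$, there is also a partition with $\binom{l+D-1}{D-1}$ terms and margin $l/(l+D-1)$.*

We claim no novelty for the covering values. Appendix B derives them together with the partitions.

### 4.3 Lower bounds

We now make the picture above precise. The factors $S_{r,d}$ need not be diagonal or commute.

**Lemma 6.** *Let $L>1$, and suppose that the features resolve $J\ge L$ modes. If $S\in\mathcal K_R$ and $\Delta(S)\le\kappa L$, then*

$$\operatorname{tr}(S\Gamma)\ge c_\kappa L^{-2\nu\eta_R}$$

*for a constant $c_\kappa>0$.*

*Proof.* Work in the eigenbases of the $\Gamma_d$, with eigenvalues in decreasing order. For $l\in[J]^D$ put

$$T_r(l)=\prod_d\Big(\frac1{l_d}\sum_{j\le l_d}S_{r,d}[j,j]\Big),\qquad T(l)=\sum_rT_r(l).$$

Thus $T(l)$ is the mean diagonal entry of $S$ over the box $\{j\le l\}$. Let $B=e^{1+2\kappa}$. By (3),

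$$B^{-1}\le T(l)\le B\qquad\text{whenever }\prod_dl_d\ge L.\tag{11}$$

For $u\in\triangle$ put $l(u)=(\lceil L^{u_d}\rceil)_d\in[J]^D$. Let $U_r$ be the set of vectors $l(u)$ at which $T_r\ge1/(RB)$. By (11), every $l(u)$ belongs to some $U_r$. Discard the empty sets $U_r$.

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Because $T_r$ is a product,

$$T_r(l\wedge l')\,T_r(l\vee l')=T_r(l)\,T_r(l').$$

If $l'\in U_r$, then (11) applies at $l\vee l'$, and so $T_r(l\wedge l')\ge T_r(l)/(RB^2)$. The coordinatewise minimum $l^r$ of $U_r$ is the minimum of at most $D$ of its members. Therefore

$$T(l^r)\ge(RB^2)^{-D}.$$

Define $a_{r,d}=\log_L\max(1,l^r_d/2)$. If $l(u)\in U_r$, then $2L^{u_d}\ge l^r_d$ for all $d$, so $u\ge a_r$. These corners therefore cover $\triangle$, and by the definition of $\eta_R$ one of them has $|a_r|\le\eta_R$.

For that $r$, the box $\{j\le l^r\}$ has $V\le2^DL^{\eta_R}$ elements. On it the eigenvalues of $\Gamma$ are at least $c_0^DV^{-\alpha}$. Hence $\operatorname{tr}(S\Gamma)\ge c_0^DV^{1-\alpha}\,T(l^r)$, which proves the claim. ∎

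Lemma 6 assumes that there are many features. The remaining cases reduce to it, because omitting features can be imitated by $D$ additional Kronecker terms.

**Theorem 7.** *Under the assumptions of Section 4.1, fix $R\geq1$. There is $c>0$ such that, with probability tending to one, the following hold simultaneously for all $y$, $n$, product features, $m$ and $S\in\mathcal K_R$.*

*(a) If the features resolve at least $N^{\rho_R}$ modes, then $G(S)\ge cN^{\rho_R}$.*

*(b) Whatever the features, $\mathrm{KL}[q\,\|\,p(\cdot\mid y)]\ge cN^{\rho_{R+D}}$.*

*Proof.* Use Lemma 4 with $1/\alpha<s<\rho_{R+D}$, and note that $\rho_{R+D}\le\rho_R$.

(a) Let $L=N^{\rho_R}$, so that $NL^{-2\nu\eta_R}=L$. We may assume that $G(S)\le L$. Then (9) gives $\Delta(S)\le2CL$, and Lemma 6 gives $N\operatorname{tr}(S\Gamma)\ge c'L$. A second use of (9) yields $G(S)\ge c'L/C-N^s$, which is at least $cL$ for large $N$.

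(b) Enlarge the spaces $\mathcal F_d$ to spaces of a common finite dimension that contain the first $N$ eigenfunctions. Let $\Pi_d$ project onto the original space. Pad $m$ with zeros, and set

$$S'=\sum_r\bigotimes_d(S_{r,d}\oplus0)+\Big(I-\bigotimes_d\Pi_d\Big).$$

This matrix equals $S$ on the old coordinates and the identity on the new ones. It therefore gives the same process and the same ELBO. By (4), $S'\in\mathcal K_{R+D}$. Now apply (a) with $R+D$ terms. ∎

Since the bounds hold simultaneously, part (b) covers features that are optimized on the data.

### 4.4 Upper bounds

A partition suggests a diagonal matrix with entries $\sum_rw_r(\log_Lj)$. That matrix can be singular, in which case its penalty is infinite. We repair it by averaging over a random dilation of each index, which preserves the number of terms.

**Theorem 8.** *Under the assumptions of Section 4.1, the following hold for large $N$.*

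*(a) Suppose that there is a partition with $R$ terms and margin $\eta$. For any product features chosen independently of the data, $\mathbb E\,G_R\le CN^{\rho(\eta)}$.*

*(b) Suppose that there is a partition with $R+D$ terms and margin $\eta>1/D$. Let $y$ be drawn from the model, and use the first $n=\lfloor N^{\eta\rho(\eta)}\rfloor$ eigenfunctions in each dimension. Then the best $q$ with $S\in\mathcal K_R$ has $\mathbb E\,\mathrm{KL}[q\,\|\,p(\cdot\mid y)]\le CN^{\rho(\eta)}$.*

*In particular, Theorem 7(a) has the exact order when $(D,R)$ is tight, and Theorem 7(b) has the exact order when $(D,R+D)$ is tight.*

*Proof.* (a) Let $L=N^{\rho(\eta)}$. Let $\xi_1,\dots,\xi_D$ be independent, with $\mathbb P(\xi_d\ge t)=t^{-\alpha}$ for $t\ge1$. In the eigenbasis of $\Gamma_d$, take $S_{r,d}$ diagonal with

$$S_{r,d}[j,j]=\mathbb E\,w_{r,d}\big(\log_L(j\xi_d)\big).$$

Put $w=\sum_rw_r$. The entry of $S$ at the multi-index $j$ is $S_j=\mathbb E\,w(U)$, where $U_d=\log_L(j_d\xi_d)$.

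*The trace.* We have $S_{r,d}[j,j]\le C\min\{1,(j/L^{a_{r,d}})^\alpha\}$. Also $\sum_jj^{-\alpha}\min\{1,(j/t)^\alpha\}\le Ct^{1-\alpha}$ for $t\ge1$. Hence

$$\operatorname{tr}(S\Gamma)\le C\sum_rL^{-2\nu|a_r|}\le CL^{-2\nu\eta}.$$

*The penalty.* The steps cut $[0,\infty)^D$ into a finite grid of half-open cells, on each of which $w$ is constant. Let $\pi(u)\in(0,\infty]^D$ be the upper corner of the cell containing $u$. The map $\pi$ is non-decreasing. If $|\pi(u)|>1$, the cell contains a point whose coordinates sum to at least one, so $w(u)=1$.

It follows that $S_j=1$ whenever $|\pi(\log_Lj)|>1$. For each of the finitely many remaining corners $\pi$, choose $\omega\ge\pi$ with $|\omega|=1$. An index $j$ with that corner satisfies $j_d\le L^{\omega_d}$ for all $d$. On the event $U\ge\omega$ we have $|\pi(U)|>1$, and therefore

$$\prod_d(j_d/L^{\omega_d})^\alpha\le S_j\le\max w.$$

So $S$ is positive definite, and $\varphi(S_j)\le\max w+\alpha\sum_d\log(L^{\omega_d}/j_d)$. We sum this over $j_d\le L^{\omega_d}$, using $\sum_{j\le t}\log(t/j)\le t$, and then over the corners. The result is $\Delta(S)\le CL$.

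Finally $\mathbb E\,W\preceq p_+N\sigma^{-2}\Gamma$. By (8), $\mathbb E\,G(S)\le C(L+NL^{-2\nu\eta})=2CL$.

(b) For each vertex of $\triangle$, some $w_r$ is positive at that vertex. At the $d$th vertex this forces $a_r$ to be supported on coordinate $d$, with $a_{r,d}\ge\eta$. These $D$ terms are distinct.

Include $\eta$ among the steps, and redefine every $w_{r,d}$ on $[\eta,\infty)$ to equal its left limit at $\eta$. The $D$ vertex terms become zero, so at most $R$ terms remain. Build $S$ from them as before. The bound on the trace is unchanged.

For the penalty, replace $\pi(u)$ by $\tilde\pi(u)=\pi(u)\wedge(\eta,\dots,\eta)$. The new $w(u)$ is the value of the old $w$ on the cell with upper corner $\tilde\pi(u)$. It therefore equals one when $|\tilde\pi(u)|>1$. Since $n\le L^\eta$, we still have $j_d\le L^{\tilde\pi_d(\log_Lj)}$.

As $D\eta>1$, we can choose each $\omega$ in $[0,\eta]^D$, and then some $\omega_d$ is smaller than $\eta$. On the event $U\ge\omega$ we have $\tilde\pi(U)\ge\omega$, with strict inequality in that coordinate. The preceding argument thus applies, and $\mathbb E\,G_R\le CL$.

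It remains to bound the error of the free approximation. Lemma 2 of Burt et al. (2019) states that, for $y$ drawn from the model,

$$\mathbb E_y[\log p(y)-\mathcal L_{\rm full}]\le\sigma^{-2}\sum_i\{k(x_i,x_i)-\|\psi(x_i)\|^2\}.$$

The expectation of the right side is at most $CN\sum_{j\notin[n]^D}\lambda_j\le CNn^{-2\nu}\le CL$. ∎

These bounds also determine the size of the reported variance.

**Corollary 9.** *Let $(D,R)$ be tight. Suppose that the features are chosen independently of the data and resolve at least $N^{\rho_R}$ modes. Then any maximizer of the ELBO over $\mathcal K_R$ satisfies*

$$\int_{[0,1]^D}v(x)\,dx\ \ge\ \operatorname{tr}(S\Gamma)\ \asymp\ N^{\rho_R-1}\qquad\text{in probability.}$$

*Proof.* The inequality follows from (1). By Theorem 8(a) and (9), both $\Delta(S)$ and $N\operatorname{tr}(S\Gamma)$ are $\mathcal O_{\mathbb P}(N^{\rho_R})$. Lemma 6 with $L=N^{\rho_R}$ gives the matching lower bound. ∎

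At the threshold $R=D$, this order is $N^{-2\nu/(2\nu+D)}$. By Lemma 4, the exact posterior attains $N^{-2\nu/(2\nu+1)+\epsilon}$ for every $\epsilon>0$. The product kernel has a variance exponent that does not depend on the dimension, and the constraint brings that dependence back.

## 5 A structured precision and its computational complexity

The optimal precision is the prior precision plus a term from the data (Opper and Archambeau, 2009). This suggests imposing the structure on the second term only:

$$S=\Big(I+\bigotimes_dB_d\Big)^{-1},\qquad B_d\succeq0.\tag{12}$$

The linear algebra is standard (e.g. Stegle et al., 2011). Diagonalizing the $B_d$ costs $\mathcal O(Dn^3)$. After that, $\Delta(S)$ costs $\mathcal O(n^D)$, and so does each marginal variance. This is the same order as evaluating a dense variational mean at one input.

Padding each $B_d$ with zeros leaves the process unchanged. For nested features, the best ELBO in this family therefore cannot decrease with $n$, whatever the likelihood. For regression we can say more.

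**Theorem 10.** *In the setting of Section 4.1, let $\nu>\frac12$ and $p(x)=\prod_dp_d(x_d)$. For any sequence of product features chosen independently of the data, the matrix*

$$\bar S=\Big(I+N\sigma^{-2}\bigotimes_d\int_0^1\psi_d\psi_d^\top p_d\Big)^{-1}$$

*has the form (12), and $G(\bar S)\to0$ in probability as $N\to\infty$.*

*Proof.* We have $\bar S^{-1}=I+\mathbb E\,W$. Put $Z=\bar S^{1/2}(W-\mathbb E\,W)\bar S^{1/2}$. Then $2G(\bar S)=\operatorname{tr}\varphi(I+Z)$, which is at most $\|Z\|_F^2$ when $\|Z\|_F\le\frac12$.

Since $\alpha>2$, we can choose $1/\alpha<s<\theta<\frac12$. We have $\bar S\preceq C(I+N\Gamma)^{-1}$. Independence of the inputs, together with (13) and (14) in Appendix A.1, gives

$$\mathbb E\|Z\|_F^2\le N\sigma^{-4}\,\mathbb E\big[(\psi(x_1)^\top\bar S\psi(x_1))^2\big]\le CN^{-\theta}\operatorname{tr}[N\Gamma(I+N\Gamma)^{-1}]\le CN^{s-\theta}.$$

The right side tends to zero, and Markov's inequality completes the proof. ∎

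## 6 Illustrative examples

The numbers in this section are evaluations of the theorems. We report no new experiments.

### 6.1 Classification in two dimensions

The banana experiment of Hensman et al. has $D=2$. For a probit model with fixed hyperparameters, Theorem 3 shows that the benefit of fitting a one-term covariance has order $1/M$. The benefit of fitting two terms stays bounded away from zero. This is consistent with the declining curve and the plateau that they report. With a third input, the benefit of two terms would also decay as $1/M$.

### 6.2 A large inducing grid

The Protein experiment of Izmailov et al. uses $N=36{,}584$, $D=9$, $n=30$ and $R=1$. At these sizes, for a stationary kernel with Gaussian noise,

$$\varepsilon_n=\frac{4\cdot17^2\cdot36{,}584}{29^8}\,\frac{k(x,x)}{\sigma^2}<10^{-4}\,\frac{k(x,x)}{\sigma^2}.$$

At a signal-to-noise variance ratio of ten, the optimal covariance retains more than 99.9% of the prior variance everywhere. Theorem 3(a) allows any mean, including one in tensor-train format. The bound does not conflict with accurate point predictions, since in regression the optimal mean does not depend on $S$.

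### 6.3 Exact exponents for the Matérn-5/2 kernel

The table gives the power of $N$ in the loss when $\nu=\frac52$. "Many features" refers to $G_R$ under the conditions of Theorems 7(a) and 8(a). "Best features" refers to the smallest divergence from the posterior over all product features, with $y$ drawn from the model.

| $D$ | One term, many features | One term, best features | Two terms, many features | Two terms, best features |
|---|---|---|---|---|
| 2 | $1$ | $3/13$ | $2/7$ | $4/19$ |
| 3 | $1$ | $7/22$ | $1$ | $3/10$ |
| 4 | $1$ | $13/33$ | $1$ | $3/8$ |

Since $4/19<2/7$, even the two-term ELBO in two dimensions is not monotone in general. With eigenfunction features and large $N$, it is with high probability larger at $n=\lfloor N^{3/19}\rfloor$ than at any $n\ge N^{2/7}$.

## 7 Discussion and future directions

A covariance in $\mathcal K_R$ must use its terms both to describe the posterior and to reproduce the prior where the data are silent. Reproducing the prior around a single informed product direction already takes $D$ terms. In Matérn regression, any fixed number of further terms leaves a polynomial loss. By (10) and Proposition 5, the exponents in our lower and upper bounds both exceed $1/(2\nu+1)$ by an amount of order $R^{-1/(D-1)}$.

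We have not determined the exact exponent for every pair $(D,R)$. The lower bound uses coverings and the upper bound uses partitions, and outside Proposition 5 we do not know whether the two agree. The upper bound for the best features uses eigenfunctions, and we do not claim it for VFF on a fixed window.

Our lower bounds use positive semidefiniteness of the factors, so they do not address signed sums of Kronecker products. We have also kept the hyperparameters fixed. Inflated variances enter the ELBO through the likelihood, and it would be useful to know how they bias the estimated noise level. Finally, Theorem 10 needs a product input density. For other densities, one may ask how many Kronecker terms the precision requires.

## Appendix A. Estimates for Matérn kernels

### A.1 Proof of Lemma 4

We write $\|\cdot\|_2$ for the $L^2$ norm on the unit interval or cube. Let $e_{d,j}$ be the Mercer eigenfunctions, normalized in $\mathcal H_d$, and let $e_j$ be their products. Then $\|e_j\|_2^2=\lambda_j$. Any function in $\mathcal H$ orthogonal to all the $e_j$ vanishes on the cube.

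**Effective dimension.** For $1/\alpha<s<1$ we have $\sum_j\lambda_j^s<\infty$. Hence

$$\operatorname{tr}[N\Gamma(I+N\Gamma)^{-1}]\le\sum_j\frac{N\lambda_j}{1+N\lambda_j}\le CN^s.\tag{13}$$

**A pointwise bound.** Since $\nu\ge\frac12$, the space $\mathcal H_d$ embeds in the Sobolev space $H^1$. For $g\in\mathcal H_d$, $x\in[0,1]$ and $t>0$,

$$g(x)^2\le\|g\|_2^2+2\|g\|_2\|g'\|_2\le C\|g\|_2\|g\|_{\mathcal H_d}\le Ct^{-1/2}\big(\|g\|_{\mathcal H_d}^2+t\|g\|_2^2\big).$$

Taking the supremum over $g$, and using boundedness of the kernel for $t\leq1$, we get

$$\sum_j\frac{e_{d,j}(x)^2}{1+t\lambda_{d,j}}\le C\min(1,t^{-1/2}).$$

Integrate this against $t^{\theta-1}dt$ on $(0,\infty)$, where $0<\theta<\frac12$. The result is $\sum_je_{d,j}(x)^2\lambda_{d,j}^{-\theta}\le C_\theta$. Multiply over the dimensions and use $1+t\ge t^\theta$. For $x\in[0,1]^D$ this gives

$$\psi(x)^\top(I+N\Gamma)^{-1}\psi(x)\le\sup_{0\neq g\in\mathcal H}\frac{g(x)^2}{\|g\|_{\mathcal H}^2+N\|g\|_2^2}=\sum_j\frac{e_j(x)^2}{1+N\lambda_j}\le CN^{-\theta}.\tag{14}$$

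**A sampling inequality.** We use Theorem 7.7.1 of Tropp (2015). Let $X_i$ be independent centred symmetric matrices with $\lambda_{\max}(X_i)\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+b/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+bt/3}\Big).$$

Restrict to finitely many leading indices $j$. Let $z_i$ have entries $e_j(x_i)/(1+N\lambda_j)^{1/2}$, and let $Q$ be diagonal with entries $N\lambda_j/(1+N\lambda_j)$. Then

$$p_-Q\preceq\sum_i\mathbb E\,z_iz_i^\top\preceq p_+Q,$$

and $\|z_i\|^2\le b=CN^{-1/4}$ by (14).

Apply the theorem with $X_i=\mathbb E\,z_iz_i^\top-z_iz_i^\top$, $V=bp_+Q$ and $t=p_-/2$. Outside an event of probability at most $CN\exp(-cN^{1/4})$,

$$\sum_iz_iz_i^\top\succeq p_-Q-\tfrac12p_-I.$$

The probability bound does not depend on the truncation, and the events are nested, so we may remove the truncation. Undoing the scaling gives

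$$N\|g\|_2^2\le\|g\|_{\mathcal H}^2+\frac2{p_-}\sum_ig(x_i)^2\qquad\text{for all }g\in\mathcal H.\tag{15}$$

**The determinant.** Let $K_{ff}$ be the kernel matrix of the inputs. For all features, $\log\det(I+W)\le\log\det(I+\sigma^{-2}K_{ff})$. Apply Jensen's inequality to $\log\det$ in the eigenfunction coordinates, first on finite truncations. For $1/\alpha<s'<s$ this gives

$$\mathbb E\log\det(I+\sigma^{-2}K_{ff})\le\sum_j\log(1+p_+N\lambda_j/\sigma^2)\le CN^{s'}.$$

By Markov's inequality, the log-determinant is at most $N^s$ with probability tending to one. On that event, (8) gives $\Delta(S)\le G(S)+N^s$.

**The trace.** By (15), $I+N\Gamma\preceq C_1\Sigma^{-1}$ for all features. Put $A=N\Gamma/(2C_1)$, so that $A\preceq\frac12\Sigma^{-1}$. Then

$$0\le2\,\mathrm{KL}\big[\mathcal N(0,S)\,\|\,\mathcal N(0,(\Sigma^{-1}-A)^{-1})\big]=2G(S)-\operatorname{tr}(SA)-\log\det(I-\Sigma A).$$

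Since $-\log(1-t)\le2t$ on $[0,\frac12]$, we obtain from (13) that

$$\operatorname{tr}(SA)\le2G(S)+2\operatorname{tr}(\Sigma A)\le2G(S)+CN^s.$$

Together with the bound on $\Delta(S)$, this proves (9).

**The exact posterior.** Its variance at $x$ is

$$\sup_{0\neq g\in\mathcal H}\frac{g(x)^2}{\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_ig(x_i)^2}.$$

By (15), this is at most $C\sum_je_j(x)^2/(1+N\lambda_j)$. Its integral is at most $CN^{s-1}$ by (13). ∎

### A.2 The resolution of Fourier features

Let $\nu$ be a half-integer, put $r=\nu+\frac12$, and fix a window containing $[0,1]$. On the window, the Matérn RKHS norm is equivalent to the $H^r$ norm.

Take a non-zero smooth function $\chi$ supported in $(0,1)$. The functions $\chi(jx-i)$ with $0\le i<j$ have disjoint supports. They span a $j$-dimensional space on which $\|g\|_{H^r}\le Cj^r\|g\|_2$.

Each such $g$ is smooth and periodic on the window. Its Fourier truncation $g_M$ satisfies

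$$\|g_M\|_{H^r}\le\|g\|_{H^r},\qquad\|g-g_M\|_2\le CM^{-r}\|g\|_{H^r}.$$

For $j\le cM$, the second bound is at most $\frac12\|g\|_2$. The functions $g_M$ then form a $j$-dimensional subspace of $\mathcal F_d$ on which $\|g_M\|_2^2\ge c_0j^{-\alpha}\|g_M\|_{\mathcal H_d}^2$. By the min–max principle, VFF resolve $\lfloor cM\rfloor$ modes.

## Appendix B. Coverings and partitions

We prove Proposition 5. In a covering with $\eta>0$, the $d$th vertex of $\triangle$ dominates a corner that is supported on coordinate $d$ and has size at least $\eta$. These $D$ *vertex corners* are distinct.

**Case 1: $R<D$.** There are too few corners for the vertices, so $\eta_R=0$. The constant function one gives a partition.

**Case 2: lattice partitions.** Let $h=1/(l+D-1)$. For a non-negative integer vector $i$ with $|i|=l$ and last non-zero coordinate $d$, take the box

$$\{u:\lfloor u_e/h\rfloor=i_e\text{ for }e<d,\ \ u_d\ge i_dh\}.$$

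Its lower corner is $hi$. These $\binom{l+D-1}{D-1}$ boxes partition $\{u:\sum_e\lfloor u_e/h\rfloor\ge l\}$, according to where the partial sums first reach $l$. That set contains $\{|u|\ge1\}$, because there $\sum_e\lfloor u_e/h\rfloor>1/h-D=l-1$. The indicators of the boxes form a partition with margin $lh$.

For $D=2$, take $l=R-1$, which matches (10). For $R=D$, take $l=1$. The margin $1/D$ is then optimal, since the barycentre must dominate a vertex corner.

In the remaining cases, write $\eta$ for the claimed value. We use the $D$ boxes

$$\{u:u_e<\eta\text{ for }e<d,\ u_d\ge\eta\}$$

to partition the complement of the cube $[0,\eta)^D$. The other terms are supported in the cube. For optimality, we suppose that a covering has a strictly larger value. No point of $[0,\eta]^D$ then dominates a vertex corner.

**Case 3: $R=D+1$.** Here $\eta(D-1+1/D)=1$. The box $[\eta/D,\eta)^D$ contains every point of the cube with $|u|\ge1$, so it completes the partition.

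Conversely, all permutations of $(\eta/D,\eta,\dots,\eta)$ must dominate the one remaining corner $a$. Hence $|a|\le\eta$, a contradiction.

**Case 4: $D=3$, $R=5$.** Measure in units of $1/15$. The boxes $[1,7)^2\times[5,7)$ and $[3,7)^2\times[1,5)$ are disjoint. Together they contain every point of $[0,7)^3$ with sum at least $15$, and both lower corners have sum $7$.

Conversely, let $a$ and $b$ be the remaining corners, with sums above $7$. Two permutations of $(1,7,7)$ dominate the same corner. After relabelling, $a\le(1,1,7)$, and so $a_3>5$. The points $(7,7,1)$, $(3,7,5)$ and $(7,3,5)$ must then dominate $b$. This gives $b\le(3,3,1)$, a contradiction.

**Case 5: $R=D+2$, with $D\ge4$ even.** Here $\eta(D-2+4/D)=1$. Call a coordinate *low* if it is smaller than $2\eta/D$. A point of the cube with $|u|\ge1$ has at most one low coordinate.

Split $[D]$ into halves $E_1$ and $E_2$. On the cube put

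$$w_1(u)=\tfrac12\prod_{d\in E_1}\mathbf 1[u_d\text{ is not low}]\prod_{d\in E_2}\big(1+\mathbf 1[u_d\text{ is low}]\big),$$

and define $w_2$ with the halves exchanged. Both have margin $\eta$. Their sum is one whenever at most one coordinate is low.

Conversely, let $a$ and $b$ be the remaining corners. Since $1/(D-1)\le\eta$, the barycentre of each facet dominates $a$ or $b$. So $a$ and $b$ have disjoint supports, of sizes $k_1$ and $k_2$ with $k_1+k_2\le D$.

There are then distinct $d$ and $e$ with $a_d>\eta/k_1$ and $b_e>\eta/k_2$. Consider the point with $u_d=\eta/k_1$, $u_e=\eta/k_2$ and all other coordinates equal to $\eta$. It dominates no corner, and $|u|\ge\eta(D-2+4/D)=1$. So $u/|u|\in\triangle$ is not covered, a contradiction. ∎

## References

D. R. Burt, C. E. Rasmussen and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.

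D. R. Burt, C. E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.

S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

B. Coker, W. P. Bruinsma, D. R. Burt, W. Pan and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022.

J. Hensman, N. Durrande and A. Solin. Variational Fourier features for Gaussian processes. *JMLR*, 18, 2018.

P. Izmailov, A. Novikov and D. Kropotov. Scalable Gaussian processes with billions of inducing inputs via tensor train decomposition. *AISTATS*, 2018.

B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

A. G. de G. Matthews, J. Hensman, R. E. Turner and Z. Ghahramani. On sparse variational methods and the Kullback–Leibler divergence between stochastic processes. *AISTATS*, 2016.

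T. Nickson, T. Gunter, C. Lloyd, M. A. Osborne and S. Roberts. Blitzkriging: Kronecker-structured stochastic Gaussian processes. arXiv:1510.07965, 2015.

J. Odgers, B. Riegler, S. Swaroop and V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745, 2026.

M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 21, 2009.

O. Stegle, C. Lippert, J. Mooij, N. Lawrence and K. Borgwardt. Efficient inference in matrix-variate Gaussian models with iid observation noise. *NIPS*, 2011.

M. K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the AMS*, 109, 1963.

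F. Xue, Y. Lian and Y. Zhang. On Hadwiger's covering functional for the simplex and the cross-polytope. arXiv:2108.13277, 2021.

H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.

C. Zong. A quantitative program for Hadwiger's covering conjecture. *Science China Mathematics*, 53, 2010.
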